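# Sample complexity of joint estimation of ancestral length, mutation rates and branch lengths under the TKF91 model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many independent samples are needed for joint estimation in the binary TKF91 model without immortal link. The root is an unknown sequence of length at most $M$, and the parameters range over a fixed compact box on which the insertion rate $\lambda$ and the deletion rate $\mu$ differ. Given whole sequences at one leaf, order $M^3$ samples are necessary and sufficient in the worst case to find the root length, and order $M/\varepsilon^2$ to estimate the parameters to a small accuracy $\varepsilon\ge 1/M$. For the root length, the three-moment estimator of Xue, Legried and Fan has the best asymptotic constant among estimators based on lengths, and reading the digits saves at most a factor $\max(1+\lambda/\mu)^3$. If the base frequencies are known, both orders drop by exactly a factor $M$. On a fixed tree observed only through its leaf lengths, the same factor $M$ separates ultrametric from non-ultrametric trees, and we determine the transition between them.

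## 1 Introduction

An identifiability theorem says that the law of the data determines the parameters of a model. It does not say how accurately that law must be known. The difference matters in models of sequence evolution with insertions and deletions (indels), because the ancestral length is itself unknown. A long ancestor that lost many sites can resemble a short one that lost few.

The basic indel model is that of Thorne, Kishino and Felsenstein (TKF91) [14]. Thatte [13] showed that its stationary version can be inverted from sequence lengths. Fan, Legried and Roch [5] showed that a single length per leaf nevertheless gives no consistent estimate of distance. Fan and Roch [6] reconstructed the ancestral sequence when the rates are known.

Xue, Legried and Fan [15] allowed the rates and the root to be unknown together. They recover the root length and the indel rates from three moments of the length at one leaf, and the phylogeny from pairwise length distributions. Assuming known base frequencies, they also recover the substitution rate and the root sequence. Their estimators are tested by simulation, with up to $10^6$ samples for roots of length at most 8, and no sample bound is proved.

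In this paper we show how far these estimators can be improved when the parameters lie in a fixed compact box. The length estimator of [15] discards every digit, and it needs order $M^3$ samples for a root of length $M$. We prove that, with unknown base frequencies, no estimator based on whole sequences at one leaf has a better worst-case order. With known base frequencies, a different estimator gains a factor $M$, and this gain is optimal. In particular, the rates can then be estimated from a number of samples that does not depend on the root at all. For branch lengths estimated from leaf lengths, we find that a molecular clock costs the same factor $M$.

The main lower bound rests on an exact construction. We cut the descendants of a constant root into pieces whose law stays fixed along a curve of parameters, so that all the information lies in the number of pieces. The improved upper bound rests on a rigidity property: a determinant formed from the leaf law has exactly one zero in a certain half-plane, and the position of that zero replaces the third moment.

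**Organization.** Section 2 fixes the model and the notation. Section 3 states the results and compares them with earlier work. Section 4 contains the proofs, apart from two analytic lemmas that are proved in the Appendix.

## 2 Basic definitions

We use the model of [15].

**Definition 1 (Binary indel process).** The state is a finite word over $\{0,1\}$, and its sites evolve independently. A site is deleted at rate $\mu$. At rate $\nu$ its digit is redrawn from $\pi=(\pi_0,\pi_1)$. At rate $\lambda$ it creates a new site immediately to its right, with digit drawn from $\pi$.

Except when discussing phylogenies, we take the distance from the root to the observed leaf as the unit of time. The parameter is $\theta=(\lambda,\mu,\nu,\pi_1)$, and it lies in
$$\Theta=\{\theta\in(0,\infty)^3\times(0,1):\lambda\ne\mu\}.$$
We fix a closed box $K\subset\Theta$ with nonempty interior and use the $\ell^1$ norm on it. Saying that *$\pi$ is known* means that $K$ is replaced by one of its slices $\{\pi_1=\text{const}\}$.

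For a root $x$, let $P_{x,\theta}$ be the law of the leaf sequence $Y$. Let $L$ be the length of $Y$ and $X$ its number of 1's.

**Definition 2 (Sample complexity).** An estimator receives $N$ independent copies of $Y$. We write $N_{\rm par}(M,\varepsilon)$ for the least $N$ such that some estimator satisfies $|\hat\theta-\theta|\le\varepsilon$ with probability at least $2/3$, for all $\theta\in K$ and all roots with $1\le|x|\le M$. We define $N_{\rm len}(M)$ in the same way, with the requirement that the estimator output $|x|$ exactly.

**Notation.** Put
$$\beta=e^{\lambda-\mu},\quad \gamma=\frac\lambda\mu,\quad \eta=\frac{1-\beta}{1-\gamma\beta},\quad q=\gamma\eta,\quad \psi=e^{-\mu-\nu},$$
$$r=\frac q{1-q},\quad p=\beta-r,\quad D=1+r-p,\quad \chi=\frac\psi\beta .$$
Direct calculation gives
$$\beta=\frac{1-\eta}{1-q},\qquad D=\frac{\mu+\lambda}{\mu-\lambda}(1-\beta),\qquad D-r=\frac D{1+\gamma}.\tag{1}$$
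The rates are recovered from $\mu-\lambda=-\ln\beta$, $\mu+\lambda=D\ln\beta/(\beta-1)$ and $\nu=-\ln\psi-\mu$. Hence both $(\beta,D,\psi,\pi_1)$ and $(\eta,q,\psi,\pi_1)$ are smooth coordinates on $\Theta$ with open range.

The transition probabilities of [14] (see also the Appendix of [15]) give the following description of $Y$. It is a concatenation of independent *blocks*, one for each site of $x$.

- Block $i$ is empty with probability $\eta$. Otherwise it consists of a head digit followed by an independent tail.
- The head is inherited, and equals $x_i$, with probability $\psi/(1-\eta)$. Otherwise it is drawn from $\pi$.
- The tail is generated step by step. Each step writes the digit $a$ with probability $q\pi_a$, or stops with probability $1-q$.

The length of a block therefore has generating function
$$f(z)=\frac{1+p(z-1)}{1-r(z-1)}.\tag{2}$$

The letters $c,C$ denote positive constants that depend only on $K$, unless stated otherwise, and $\asymp$ denotes equality up to such constants. We write $Z=O_P(t)$ if for each $\alpha>0$ there is a $C$ such that $|Z|\le Ct$ with probability at least $1-\alpha$, for all roots, all $\theta\in K$ and all $N\ge C$.

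The Hellinger distance is defined by $H(P,Q)^2=\sum(\sqrt P-\sqrt Q)^2$. It does not increase under a common randomization, and $\mathrm{TV}(P^{\otimes N},Q^{\otimes N})\le\sqrt N H(P,Q)$. So a test that is correct with probability $2/3$ under both $P$ and $Q$ needs
$$N\ge \frac1{9H(P,Q)^2}.\tag{3}$$

## 3 Main result

**Theorem 1.** *There are $M_0$ and $\varepsilon_0>0$, depending on $K$, such that the following holds for $M\ge M_0$ and $1/M\le\varepsilon\le\varepsilon_0$.*

1. *If $\pi$ is unknown, then $N_{\rm par}\asymp M/\varepsilon^2$ and $N_{\rm len}\asymp M^3$.*
2. *If $\pi$ is known, then $N_{\rm par}\asymp 1/\varepsilon^2$ and $N_{\rm len}\asymp M^2$.*

*The lower bounds on $N_{\rm par}$ already hold for estimating $\mu-\lambda$.*

*Proof of Theorem 1.* The upper bounds follow from Theorems 3(a) and 4 below. For the lower bounds, apply (3) to the pairs in Theorem 2. For $N_{\rm len}$, take $m=M-1$. For $N_{\rm par}$, take $m=M-\lceil3\varepsilon M\rceil$. Then $M-m\le4\varepsilon M$, and the two values of $\mu-\lambda$ differ by $\ln(M/m)\ge3\varepsilon$. ∎

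**Relation to existing results.** To our knowledge, the sample complexity of the joint problem of [15] has not been determined before. The impossibility theorem of [5] concerns one sample of lengths from a stationary root. Theorem 1 concerns many samples of whole sequences from a fixed root.

With deletions only, the length is binomial with both parameters unknown. The difficulty of this problem is classical [3, 7, 12], and our $M^2$ lower bound is a reduction to it. Hartung, Holden and Peres [8] used the binomial mean and variance to estimate unknown deletion probabilities, and substituted the estimates into a reconstruction algorithm. Theorem 5 follows the same two-stage plan. With insertions, the mean and variance of the length no longer determine the parameters. The $M^3$ lower bound for whole sequences and the upper bound of Theorem 4 address this case.

Recovering the digits of a worst-case root with known parameters is the trace reconstruction problem. For the deletion channel, a quasipolynomial upper bound [2] and a superpolynomial lower bound [10] are now available. We neither use nor improve those bounds. Our results measure the cost of not knowing the parameters.

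### 3.1 Lower bounds for indel rates and sequence length

Write $1^m$ for the word consisting of $m$ ones.

**Theorem 2 (Nearly indistinguishable roots).** *Let $\theta^*$ be an interior point of $K$. There are $\xi_0\in(0,1/2)$ and a smooth curve $\theta(\xi)\in K$, $1-\xi_0\le\xi\le1$, with $\theta(1)=\theta^*$ and $\beta(\xi)=\beta^*/\xi$, such that*
$$H\big(P_{1^m,\theta(m/M)},\,P_{1^M,\theta^*}\big)\le C\,\frac{M-m}{M^{3/2}}$$
*for all integers $m,M$ with $(1-\xi_0)M\le m\le M$. If $\pi$ is known and $\theta^*$ is interior to the slice, there is such a curve in the slice, with the bound $C(M-m)/M$. The constants may depend on $\theta^*$.*

Thus two roots whose lengths differ by a fixed small percentage cannot be told apart from $o(M)$ samples.

Let $D_3=\kappa_3(L)/\mathbb EL$, where $\kappa_3$ is the third cumulant. By (2), the first three factorial cumulants of a block length are $r+p$, $r^2-p^2$ and $2(r^3+p^3)$. Consequently
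$$\mathbb EL=|x|\beta,\qquad \frac{\operatorname{Var}L}{\mathbb EL}=D,\qquad \beta^2=1+2D_3-3D^2.\tag{4}$$
Substituting sample moments gives an estimate $\hat\beta$. The *three-moment estimator* of $|x|$ is the integer nearest to $\bar L/\hat\beta$, where $\bar L$ is the sample mean. The formulas in [15, Theorem 2] invert the same moment map, so the two estimators agree whenever the sample moments lie in its range.

Put $V=D/\beta$ and $\Psi(s)=\mathbb P\big(|Z|\le\sqrt{s/24}\big)$, where $Z$ is standard normal.

**Theorem 3 (Optimality of the three-moment estimator).** *Let $\pi$ be unknown, $\theta\in K$ and $1\le|x|\le M$.*

*(a) If $N\ge CM$, then with probability at least $9/10$ we have $|\bar L/\hat\beta-|x||\le CM^{3/2}/\sqrt N$, and an explicit moment estimator satisfies $|\hat\theta-\theta|\le C\sqrt{M/N}$.*

*(b) Let $M\to\infty$ and $N/M^3\to\Lambda\in(0,\infty)$. The worst-case probability that the three-moment estimator equals $|x|$ tends to $\min_K\Psi(\Lambda/V^3)$. No estimator based on lengths has a larger upper limit.*

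*(c) In the same regime, no estimator based on whole sequences has an upper limit larger than $\min_K\Psi\big((1+\gamma)^3\Lambda/V^3\big)$.*

So the digits can save at most a factor $\max_K(1+\gamma)^3$ in sample size, which is less than 8 when $\lambda<\mu$. We do not determine the exact constant for whole sequences. Near the rates $(\mu,\lambda)=(0.7,1)$ simulated in [15], part (b) says that 95% success from lengths takes asymptotically about $290M^3$ samples.

### 3.2 Upper bound for known base frequencies

The moment estimator in Theorem 3(a) also recovers $\pi$. Knowing $\pi$ is therefore not needed for consistency. Its benefit is an error bound that is uniform in the root.

**Theorem 4 (Estimation uniformly in the root).** *Suppose $\pi$ is known. There is an estimator $\hat\theta\in K$ such that, for $N\ge C$, every $\theta\in K$ and every nonempty root $x$ of any length,*
$$|\hat\theta-\theta|\le\frac C{\sqrt N}\qquad\text{and}\qquad\left|\frac{\bar L}{\beta(\hat\theta)}-|x|\right|\le\frac{C|x|}{\sqrt N}$$
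*with probability at least $9/10$. If $\pi$ is unknown, the same holds for all roots with $|x|\ge\ell$ whose digits $x_2,\dots,x_\ell$ are not all equal. In that case $C$ also depends on $\ell$.*

The last statement shows that a long run at the start of the root is unavoidable in the first construction of Theorem 2. The estimator minimizes a distance over all roots, and we make no claim about its running time. The constants come from a compactness argument and are not explicit.

### 3.3 The cost of unknown parameters for the ancestral sequence

Let $\mathcal X$ be a set of nonempty roots of length at most $M$. Let $n\ge1$ be such that, for each $\theta\in K$, an estimator that is told $\theta$ recovers every $x\in\mathcal X$ from $n$ samples with probability at least $9/10$.

**Theorem 5.** *Without being told $\theta$, one can recover every $x\in\mathcal X$ with probability at least $2/3$ from $CM^2n$ samples, and from $CMn$ samples if $\pi$ is known. For $\mathcal X=\{1^m:1\le m\le M\}$, the factors $M^2$ and $M$ are both of optimal order.*

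### 3.4 Sample complexity for the phylogeny

Fix a known rooted binary tree shape with at least one branch point other than the root. The root may have one child or two. Choose the unit of time so that $|\mu-\lambda|=1$. The unknown parameter is $\vartheta=(\Gamma,(t_w)_w)$, where $\Gamma=(\mu+\lambda)/(\mu-\lambda)$ and $t_w$ is the depth of the non-root vertex $w$.

Let $\mathcal U$ be a closed ball of such parameters, centred at an ultrametric tree, on which $|\Gamma|>1$ and all edge lengths are positive. Let $\mathcal U_\delta\subset\mathcal U$ consist of the parameters for which two leaf depths differ by at least $\delta$. A sample is now the vector $(L_u)_u$ of lengths at all the leaves. Constants in this subsection depend on the shape and on $\mathcal U$.

**Theorem 6 (The cost of a molecular clock).** *Let $M\ge M_0$, $1/M\le\varepsilon\le\varepsilon_0$ and $0\le\delta\le\delta_0$. Require success probability $2/3$ for all $\vartheta\in\mathcal U_\delta$ and all root lengths between $1$ and $M$. The number of samples needed to estimate all the ratios $t_w/t_u$, with $u$ a leaf, to within $\varepsilon$ is of order*
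$$\varepsilon^{-2}\min(M,\delta^{-2}).$$
*The number needed to find the root length is of order $M^2\min(M,\delta^{-2})$. For $\delta=0$ the minimum is read as $M$, and the lower bounds hold even if the tree is known to be ultrametric.*

Lengths do not depend on the digits of the root, so these lower bounds hold for all root sequences, not only constant ones. They apply to branch lengths up to scale, which is the target of [15, Theorem 5].

## 4 Proofs

### 4.1 Estimating the parameters from moments

Let $m=|x|$ and
$$\mathbf d=(d_X,D,D_{XL},D_{XX})=\frac{(\mathbb EX,\ \operatorname{Var}L,\ \operatorname{Cov}(X,L),\ \operatorname{Var}X)}{\mathbb EL}.$$
Both $L$ and $X$ are sums of $m$ independent terms with uniformly bounded exponential moments. After centring and division by $\sqrt m$, each of their moments is bounded uniformly. By Chebyshev's inequality, a sample cumulant of order $k\le3$ has error $O_P(m^{k/2}/\sqrt N)$. Since $\mathbb EL\asymp m$,
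$$\frac{\bar L}{\mathbb EL}-1=O_P\Big(\frac1{\sqrt{mN}}\Big),\qquad \hat{\mathbf d}-\mathbf d=O_P\Big(\frac1{\sqrt N}\Big),\qquad \hat D_3-D_3=O_P\Big(\sqrt{\frac mN}\Big).\tag{5}$$

**Lemma 1.** *The parameter $\theta$ is an explicit function of $(\mathbf d,\beta)$, and also of $(\mathbf d,\pi_1,\chi)$. Each function is Lipschitz on a neighbourhood of the set of values obtained from all nonempty roots and all $\theta\in K$.*

*Proof.* Let $X^\circ=X-\pi_1L$ and $u_i=x_i-\pi_1$. Digits drawn from $\pi$ contribute centred, independent terms to $X^\circ$. The contributions $X_i^\circ$ and $L_i$ of block $i$ therefore satisfy
$$\mathbb EX_i^\circ=\psi u_i,\qquad \mathbb E[X_i^\circ L_i]=\psi u_i(1+r),\qquad \mathbb E[(X_i^\circ)^2]=\pi_0\pi_1(\beta-\psi)+\psi u_i^2.$$
The first two identities give $\operatorname{Cov}(X^\circ,L)=(1-p)\mathbb EX^\circ$, which rearranges to
$$\pi_1=\frac{D_{XL}-(1-p)d_X}{r}.\tag{6}$$
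Put
$$g=d_X-\pi_1,\qquad W=\pi_0\pi_1+(\pi_0-\pi_1)g-\frac{\operatorname{Var}X^\circ}{\mathbb EL}.$$
Both are polynomials in $(\mathbf d,\pi_1)$. Since $u_i^2=\pi_0\pi_1+(\pi_0-\pi_1)u_i$, the third identity gives
$$W=\psi\big[\pi_0\pi_1\chi+(\pi_0-\pi_1)g\big]=\frac{\psi\chi}m\sum_iu_i^2\ \ge c.\tag{7}$$

Given $(\mathbf d,\beta)$, we know $r=(D-1+\beta)/2$ and $p=\beta-r$, and (6) gives $\pi_1$. With $\chi=\psi/\beta$, equation (7) is a quadratic in $\psi$ with one positive and one negative root. This determines $\psi$.

Given $(\mathbf d,\pi_1,\chi)$, equation (7) gives $\psi$ by division, and then $\beta=\psi/\chi$.

In both cases we obtain the coordinates $(\beta,D,\psi,\pi_1)$. The arguments depend continuously on $\theta\in K$ and on the fraction of 1's in $x$, which lies in $[0,1]$. They therefore range in a compact set, near which all these operations are smooth. ∎

*Proof of Theorem 3(a).* For $N\ge CM$, equations (4) and (5) give $|\hat\beta-\beta|\le C\sqrt{m/N}$ with probability at least $9/10$. Apply Lemma 1 to $(\hat{\mathbf d},\hat\beta)$, and use $m=\mathbb EL/\beta$. ∎

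### 4.2 Constructing nearly indistinguishable roots

All our lower bounds use the next lemma. It is proved in the Appendix by the standard methods of tilting and Edgeworth expansion (see [11]).

**Lemma 2.** *Let $\{g_\vartheta\}$ be probability laws on $\mathbb Z^d$, indexed by a compact subset of a Euclidean space. Assume that each gives positive mass to $0$ and to every unit coordinate vector. Assume that $\varphi_\vartheta(s)=\sum_ng_\vartheta(n)e^{s\cdot n}$ converges absolutely and is bounded and Lipschitz in $\vartheta$, uniformly for $|\operatorname{Re}s|\le s_0$, where $s_0>0$.*

*Suppose that $|\vartheta-\vartheta'|\le C_0/m$ and that the convolution powers $P=g_\vartheta^{*m}$ and $P'=g_{\vartheta'}^{*(m+1)}$ have the same mean. Suppose their covariance matrices differ by at most $\delta$ in norm.*

*(a) $H(P,P')\le C(\delta/m+m^{-3/2})$, where $C$ depends only on the family and on $C_0$.*

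*(b) Let $d=1$, $\delta=0$, $m\to\infty$ and $N/m^3\to\Lambda\in(0,\infty)$. Suppose that the variance of $g_\vartheta$ tends to $\sigma^2$ and that $\kappa_3(P')-\kappa_3(P)\to\Delta_3\neq0$. Then*
$$\mathrm{TV}(P^{\otimes N},P'^{\otimes N})\to\Psi(\Lambda\Delta_3^2/\sigma^6).$$

*Proof of Theorem 2.* Let $\alpha=(\alpha_0,\alpha_1)$ be the law, under $\theta^*$, of the head of a block descended from a 1. Thus $\alpha_1=\pi_1^*+\pi_0^*\psi^*/(1-\eta^*)$. Fix $h_0>0$ so small that
$$\bar q_a=q^*\pi_a^*-h_0\alpha_a>0\qquad(a=0,1),$$
and put $\bar q=\bar q_0+\bar q_1$.

A *piece* is a digit with law $\alpha$, followed by a tail whose steps write $a$ with probability $\bar q_a$ and stop with probability $1-\bar q$. The law of a piece remains fixed throughout the construction.

For $\eta,q_J\in(0,1)$, define a random integer $J_1$ by
$$\mathbb P(J_1=0)=\eta,\qquad\mathbb P(J_1=k)=(1-\eta)(1-q_J)q_J^{k-1}\quad(k\ge1).$$
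Concatenate $J_1$ independent pieces. The resulting word is empty with probability $\eta$, and otherwise starts with a digit of law $\alpha$. After any digit, whatever the past, it continues with $a$ with probability $\bar q_a+(1-\bar q)q_J\alpha_a$. It is therefore exactly a block descended from a 1, for the parameters determined by $\eta$ and
$$q\pi_a=\bar q_a+(1-\bar q)q_J\alpha_a,\qquad \psi=(1-\eta)\frac{\alpha_1-\pi_1}{\pi_0}.\tag{8}$$

At $\eta=\eta^*$ and $q_J=h_0/(1-\bar q)$, these parameters equal $\theta^*$. Nearby choices give points of $K$, because $(\eta,q,\psi,\pi_1)$ are coordinates with open range. Summing (8) over $a$ gives $q=\bar q+(1-\bar q)q_J$, so $(\eta,q_J)\mapsto(\beta,D)$ is a local diffeomorphism. We may therefore choose a smooth curve of pairs $(\eta,q_J)$ along which
$$\beta(\xi)=\beta^*/\xi,\qquad D(\xi)=D^*.$$
Let $\theta(\xi)$ be the corresponding curve in $K$.

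Under $P_{1^m,\theta(m/M)}$, the leaf is a concatenation of $J$ independent pieces, where $J$ is a sum of $m$ independent copies of $J_1$. Put $\bar r=\bar q/(1-\bar q)$, so that $\bar r<r^*$. The length of a piece has mean $1+\bar r$ and variance $\bar r(1+\bar r)$. Hence
$$\mathbb EL=(1+\bar r)\mathbb EJ,\qquad \operatorname{Var}L=(1+\bar r)^2\operatorname{Var}J+\bar r\,\mathbb EL.\tag{9}$$
By (4), $\mathbb EL=M\beta^*$ and $\operatorname{Var}L=M\beta^*D^*$ do not depend on $m$. By (9), neither do the mean and variance of $J$.

Lemma 2(a), with $\delta=0$, shows that the laws of $J$ for $m$ and $m+1$ are at Hellinger distance at most $CM^{-3/2}$. The leaf is obtained from $J$ by the same randomization in both cases, so this bound holds for the leaf laws too. The triangle inequality proves the first assertion.

Now suppose $\pi$ is known. Keep $q$ and $\pi$ fixed, and set
$$1-\eta(\xi)=(1-\eta^*)/\xi,\qquad\psi(\xi)=\psi^*/\xi.$$
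Then $\beta(\xi)=\beta^*/\xi$, and the law of a nonempty block is fixed. With root $1^m$ and $\xi=m/M$, the number of nonempty blocks is binomial, with mean $M(1-\eta^*)$ and variance $M(1-\eta^*)\eta(m/M)$. Consecutive variances differ by $O(1)$. Lemma 2(a) gives distance $C/M$ for each step, and we conclude as before. ∎

### 4.3 The optimal constant

*Proof of Theorem 3(b) and (c).* We begin with the lower bounds. For laws $\mathbb P_1,\dots,\mathbb P_k$ on a countable set and disjoint events $E_1,\dots,E_k$,
$$\sum_j\mathbb P_j(E_j)\le\sum_y\max_j\mathbb P_j(y)\le1+\sum_{j<k}\mathrm{TV}(\mathbb P_j,\mathbb P_{j+1}).\tag{10}$$
Fix $k$ and an interior point $\theta^*$, and drop the stars. Use the first curve of Theorem 2, with $m=M-k+1,\dots,M$.

By (4),
$$\kappa_3(L)=\tfrac12M\beta\,\big(\beta(m/M)^2+3D^2-1\big).$$
For consecutive values of $m$, Lemma 2(b) applies to $L$ with $\Delta_3=-\beta^3$ and $\sigma^2=\beta D$. The total variation distance between the samples of lengths tends to $\Psi(\Lambda/V^3)$.

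For whole sequences, we bound the distance by that between the samples of $J$. The difference $\kappa_3(L)-(1+\bar r)^3\kappa_3(J)$ is a fixed linear combination of $\mathbb EJ$ and $\operatorname{Var}J$, so it does not depend on $m$. Together with (9), this shows that Lemma 2(b) applies to $J$ with
$$\Delta_3=-\frac{\beta^3}{(1+\bar r)^3},\qquad\sigma^2=\frac{\beta(D-\bar r)}{(1+\bar r)^2}.$$
By (1), $D-\bar r>D/(1+\gamma)$. The limiting distance is thus at most $\Psi((1+\gamma)^3\Lambda/V^3)$.

In each case, (10) bounds the upper limit of the worst-case success probability by $1/k$ plus the limiting distance. Let $k\to\infty$ and take the infimum over $\theta^*$.

It remains to analyse the three-moment estimator. It suffices to consider sequences along which $\theta$ converges and $m/M\to\xi\in[0,1]$. If $\xi=0$, the error tends to zero in probability by (4) and (5). If $\xi>0$, linearizing (4) and using (5) gives
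$$\frac{\bar L}{\hat\beta}-m=-\frac{\hat\kappa_3-\kappa_3}{\beta^3}+o_P(1).$$
Let $\tilde L$ be $L$ standardized to mean zero and variance one. The quantity $(\hat\kappa_3-\kappa_3)/(m\beta D)^{3/2}$ equals the centred sample mean of $\tilde L^3-3\tilde L$, up to $O_P(1/N)$. This variable has bounded moments of every order, and its variance tends to $\mathbb E(Z^3-3Z)^2=6$.

By Lyapunov's theorem, $\bar L/\hat\beta-m$ converges in law to a centred normal variable of variance $6\xi^3V^3/\Lambda$. Rounding succeeds with limiting probability $\Psi(\Lambda/(\xi V)^3)$, which is at least $\min_K\Psi(\Lambda/V^3)$. ∎

### 4.4 Rigidity of the leaf law for an infinite root

The block description also makes sense for $x\in\{0,1\}^{\mathbb N}$. For a finite word $\omega$, let $P_x[\omega]$ be the probability that $Y$ begins with $\omega$. The following lemma is proved in the Appendix.

**Lemma 3.** *There is $\eta_+\in(\max_K\eta,1)$ with the following property. For every $\omega$ and every finite or infinite $x$, the function $\theta\mapsto P_{x,\theta}[\omega]$ is continuously differentiable near $K$, with gradient bounded by $C_\omega$. If $x$ and $x'$ share their first $k$ digits, then the two functions, and their gradients, differ by at most $C_\omega\eta_+^k$.*

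Write $x^{(i)}=x_{i+1}x_{i+2}\cdots$. Let $Q_y$ be the law of a tail followed by an independent leaf sequence with root $y$. Then $Q_y[\emptyset]=1$, and
$$Q_y[a\omega]=q\pi_aQ_y[\omega]+(1-q)P_y[a\omega].\tag{11}$$
For a digit $a$ and $|z|<1$, define
$$R_a(z;\omega)=\sum_{j\ge1}z^{j-1}P_x(Y_jY_{j+1}\cdots\text{ begins with }a\omega).$$

Decompose this event according to the block $i$ that contains position $j$, and the number $k$ of digits preceding that position within the block. The earlier blocks contribute $f(z)^{i-1}$. Block $i$ has more than $k$ digits with probability $(1-\eta)q^k$. The digit in question is a head if $k=0$, and has law $\pi$ otherwise. What follows it has law $Q_{x^{(i)}}$. Using $(1-\eta)/(1-qz)=(1-f)/(1-z)$, we obtain
$$\begin{aligned}R_0+R_1&=\frac{1-f}{1-z}\sum_if^{i-1}Q_{x^{(i)}}[\omega],\\ \pi_0R_1-\pi_1R_0&=\psi\sum_if^{i-1}(x_i-\pi_1)Q_{x^{(i)}}[\omega].\end{aligned}\tag{12}$$
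These identities hold for finite roots too, with the sums restricted to $i\le|x|$. For empty $\omega$, the second is a version of the single-digit identity of De, O'Donnell and Servedio [4] and Nazarov and Peres [9].

**Lemma 4.** *If $\sigma$ is a finite complex measure on $\{0,1\}^{\mathbb N}$ and $\int Q_y[\omega]\,\sigma(dy)=0$ for all $\omega$, then $\sigma=0$.*

*Proof.* The empty word shows that $\sigma$ has total mass zero. By (11), $\int P_y[\omega]\,\sigma(dy)=0$ for all $\omega$. Integrating (12) gives two power series in $f$ that vanish for $f\in(\eta,1)$, so their constant terms vanish. Thus
$$\int Q_{y^{(1)}}[\omega]\,\sigma(dy)=\int y_1Q_{y^{(1)}}[\omega]\,\sigma(dy)=0.$$
For each digit $a$, the measure $B\mapsto\sigma(aB)$ therefore satisfies the hypothesis again. By induction, $\sigma$ vanishes on every cylinder. ∎

**Proposition 1.** *Let $x$ be infinite, and suppose that $x^{(1)}$ is not constant.*

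*(a) If $x'$ is infinite, $P_{x,\theta}=P_{x',\theta'}$ and $D=D'$, then $p=p'$.*

*(b) If a directional derivative in $\theta$ satisfies $\partial_hP_{x,\theta}[\omega]=0$ for all $\omega$, then $\partial_hp=0$.*

*Proof.* For $|w|<1$, define two functions of $\omega$ by
$$A_w=\sum_{i\ge1}w^{i-1}Q_{x^{(i)}},\qquad B_w=\sum_{i\ge1}w^{i-1}x_iQ_{x^{(i)}}.$$
For every root, $B_0=x_1A_0$. We claim that, under our hypothesis, $A_w$ and $B_w$ are linearly independent for all $w\ne0$.

Suppose they are dependent. By Lemma 4, there is a function $g:\{0,1\}\to\mathbb C$, not identically zero, such that
$$\sum_{i\in I}w^ig(x_i)=0$$
for each class $I$ of the equivalence relation $x^{(i)}=x^{(j)}$ on the positive integers. Each class is a singleton or an infinite arithmetic progression, so $\sum_{i\in I}w^i\ne0$. Hence $g(x_i)=0$ on any class on which $x_i$ is constant. If all classes are of this kind, then $x$ is constant, a contradiction.

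Otherwise $x$ is eventually periodic, with least preperiod $k\ge1$ and least period $n$. The only class on which $x_i$ varies is $\{k,k+n,\dots\}$, and on it $x_k\ne x_{k+n}=x_{k+2n}=\cdots$. This class gives
$$g(x_k)=-g(x_{k+n})\frac{w^n}{1-w^n}.$$
Both values of $g$ are then nonzero, so there can be no other class. This forces $k=n=1$, which makes $x^{(1)}$ constant. The claim follows.

Now put $\zeta=1/(1-z)$. The unit disc becomes $\operatorname{Re}\zeta>1/2$, and (2) becomes
$$f=\frac{\zeta-p}{\zeta+r}.$$
Thus $|f|<1$ precisely on the larger half-plane $\Omega_D=\{\operatorname{Re}\zeta>(1-D)/2\}$, which contains $p$. For words $\omega,\omega'$, set
$$\Delta(\zeta)=(1-z)\big[R_0(z;\omega)R_1(z;\omega')-R_1(z;\omega)R_0(z;\omega')\big].$$
This function is determined by the leaf law. By (12), it equals $F(f)$, where
$$F(w)=\psi(1-w)\big(A_w[\omega]B_w[\omega']-B_w[\omega]A_w[\omega']\big).\tag{13}$$
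So $\Delta$ extends analytically to $\Omega_D$. For every root, all the functions $\Delta$ vanish at $\zeta=p$. For our root $x$, the claim shows that $p$ is their only common zero in $\Omega_D$.

In (a), the two models have the same functions $\Delta$ on the same half-plane. Hence $p'$ is a common zero, and $p'=p$.

For (b), the coefficient of $w^n$ in the bracket of (13) is
$$\sum_{i+j=n+2}(x_j-x_i)\,Q_{x^{(i)}}[\omega]\,Q_{x^{(j)}}[\omega'].$$
By Lemma 4, the products $Q_y[\omega]Q_{y'}[\omega']$ for distinct pairs $(y,y')$ are linearly independent functions of $(\omega,\omega')$. Whether this coefficient vanishes for all $\omega,\omega'$ therefore does not depend on $\theta$. Let $k$ be the first index at which it does not vanish. The claim shows that $1\le k<\infty$.

Choose $\omega,\omega'$ for which this coefficient is nonzero at the given $\theta$. Then $F=w^kG(w,\theta)$ for all nearby parameters, and $G(0,\theta)\ne0$. Lemma 3 and (11) justify termwise differentiation in $\theta$ of $A_w$ and $B_w$, and hence of $G$ and $R_a$.

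The Taylor coefficients of $R_a$ are finite sums of cylinder probabilities. By Cauchy's formula and the hypothesis, $\partial_hR_a=0$. So for $\operatorname{Re}\zeta>1/2$,
$$0=\partial_h\Delta=f^{k-1}\big[kG\,\partial_hf+f\,(\partial_wG\,\partial_hf+\partial_hG)\big].$$
The bracket is analytic on $\Omega_D$, so it vanishes there. At $\zeta=p$ we have $f=0$ and $\partial_hf=-\partial_hp/\beta$. Hence $\partial_hp=0$. ∎

The roots excluded from Proposition 1 have the form $x=abbb\cdots$. For these, the sequence following the first leaf digit has law $Q_{bbb\cdots}$. Therefore
$$P_x(Y_2=1)=\pi_1+\chi(b-\pi_1).\tag{14}$$
When $\pi$ is known, this determines both $b$ and $\chi$, since $\chi>0$ and the sign of $b-\pi_1$ determines $b$.

### 4.5 Estimating the parameters uniformly in the root

For a nonempty finite root, let $\Sigma(x,\theta)\in\ell^2$ be the vector with coordinates
$$\mathbf d,\qquad\frac1{\mathbb EL},\qquad\frac{D_3}{\mathbb EL},\qquad\Big(\frac{P_x[\omega]}{|\omega|}\Big)_{\omega\ne\emptyset},\qquad\Big(\frac{P_x(Y_j=a)}j\Big)_{j\ge1,\ a\in\{0,1\}}.$$
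Let $\hat\Sigma$ be its empirical version. Cylinders of a given length are disjoint, so the last two families have total mean squared error at most $2N^{-1}\sum_jj^{-2}$. Together with (5), this gives
$$\|\hat\Sigma-\Sigma\|=O_P(N^{-1/2}).\tag{15}$$

**Proposition 2.** *For nonempty finite roots $x,x'$ and $\theta,\theta'\in K$,*
$$|\theta-\theta'|\le C\,\|\Sigma(x,\theta)-\Sigma(x',\theta')\|$$
*in each of the following cases:*

*(i) $\pi=\pi'$;*

*(ii) $|x|\ge\ell$ and $x_2,\dots,x_\ell$ are not all equal. In this case $C$ also depends on $\ell$.*

*Proof.* Suppose not. Then there are roots $y_n,y_n'$ and parameters $\theta_n,\theta_n'$, all in the same case, with
$$\varepsilon_n=|\theta_n-\theta_n'|>0,\qquad\|\Sigma(y_n,\theta_n)-\Sigma(y_n',\theta_n')\|=o(\varepsilon_n).$$
We pass to subsequences freely, and assume that $\theta_n\to\theta$ and $\theta_n'\to\theta'$.

*Step 1: both root lengths tend to infinity.* If either is bounded, the coordinate $1/\mathbb EL$ shows that both are bounded. The two values of $D_3$ then differ by $o(\varepsilon_n)$. By (4), so do the two values of $\beta$. Lemma 1 gives $\varepsilon_n=o(\varepsilon_n)$, which is impossible. We may thus assume that $y_n$ and $y_n'$ converge digit by digit to infinite roots $x$ and $x'$.

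*Step 2: $\theta=\theta'$.* We have $D=D'$, and Lemma 3 gives $P_{x,\theta}=P_{x',\theta'}$. If $x^{(1)}$ or $x'^{(1)}$ is not constant, Proposition 1(a) gives $p=p'$. Since $\beta=D-1+2p$, it follows that $\beta=\beta'$. If both are constant, we are in case (i), and (14) gives $\chi=\chi'$. Either way, Lemma 1 yields $\varepsilon_n\to0$. We may assume that $(\theta_n'-\theta_n)/\varepsilon_n$ converges to a unit vector $h$.

*Step 3: the difference between the roots is negligible.* Let $k_n$ be the length of the longest common prefix of $y_n$ and $y_n'$, with $k_n=\infty$ if they are equal. Fix a nondegenerate compact interval $I\subset(\sqrt{\eta_+},1)$. For a finite root $y$, put
$$U_y(w)=\sum_{i\le|y|}(y_i-\pi_1)w^{i-1},$$
where $y_i$ is the $i$th digit of $y$ and $\pi_1$ is taken from $\theta_n$.

Use the second identity of (12), with $\omega$ empty, at $z=f_{\theta_n}^{-1}(w)$ for $w\in I$. These points $z$ stay in a compact subset of $(0,1)$. There the left side is Lipschitz in $(\Sigma,\pi_1)$, and the right side is Lipschitz in $\theta$, uniformly in the root. It follows that
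$$\max_I|U_{y_n}-U_{y_n'}|\le C\varepsilon_n.$$

If $k_n<\infty$, this difference has the form $w^{k_n}\sum_{j\ge0}a_jw^j$, with $|a_j|\le1$ and $|a_0|\ge\min_K\min(\pi_0,\pi_1)$. Such coefficient sequences form a compact set in the product topology, and none of the series vanishes identically on $I$. Their maximum modulus on $I$ is therefore at least some $c>0$. (Quantitative bounds of this kind appear in [1].) Hence
$$\eta_+^{k_n}\le C\varepsilon_n^2.$$
By Lemma 3, replacing $y_n'$ by $y_n$ changes each cylinder probability by $o(\varepsilon_n)$. So
$$P_{y_n,\theta_n'}[\omega]-P_{y_n,\theta_n}[\omega]=o(\varepsilon_n).$$
Divide by $\varepsilon_n$ and use the convergence of gradients in Lemma 3. We obtain $\partial_hP_{x,\theta}[\omega]=0$ for every $\omega$. Also $\partial_hD=0$, because $D$ is a coordinate of $\Sigma$.

*Step 4: the contradiction.* If $x^{(1)}$ is not constant, Proposition 1(b) gives $\partial_hp=0$. Then $\partial_h\beta=0$, so $|\beta_n-\beta_n'|=o(\varepsilon_n)$.

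If $x^{(1)}$ is constant, we are in case (i), so $\partial_h\pi_1=0$. Differentiating (14) gives $\partial_h\chi=0$, so $|\chi_n-\chi_n'|=o(\varepsilon_n)$.

In both cases Lemma 1 gives $\varepsilon_n=o(\varepsilon_n)$. ∎

*Proof of Theorem 4.* Choose a nonempty finite root $\hat x$ and a parameter $\hat\theta\in K$ for which $\|\Sigma(\hat x,\hat\theta)-\hat\Sigma\|$ is within $N^{-1/2}$ of its infimum. By (15),
$$\|\Sigma(\hat x,\hat\theta)-\Sigma(x,\theta)\|=O_P(N^{-1/2}).$$
Proposition 2 gives the first bound; note that case (ii) restricts only the true root. The second bound follows from the first, from (5) and from $|x|=\mathbb EL/\beta$. ∎

### 4.6 Estimating the ancestral sequence

*Proof of Theorem 5.* A block is generated by a sequence of random choices whose expected number is bounded. The probabilities of these choices are smooth in $\theta$ and bounded away from zero on $K$. The chain rule for relative entropy therefore gives
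$$H(P_{x,\theta},P_{x,\theta'})^2\le CM|\theta-\theta'|^2.$$

Take $\varepsilon=c/\sqrt{Mn}$, with $c$ small. By Theorem 3(a), $CM^2n$ samples give $|\hat\theta-\theta|\le\varepsilon$ with probability at least $9/10$. If $\pi$ is known, Theorem 4 gives the same from $CMn$ samples. Projecting onto the box, we may assume $\hat\theta\in K$.

Run the estimator designed for $\hat\theta$ on $n$ fresh samples. When $|\hat\theta-\theta|\le\varepsilon$, their law is within total variation distance $1/10$ of $P_{x,\hat\theta}^{\otimes n}$. The overall success probability is at least $0.9\cdot0.8>2/3$.

For constant roots and known $\theta$, rounding $\bar L/\beta$ succeeds with $n=CM$, by Chebyshev's inequality. For unknown $\theta$, Theorem 2 and (3) show that $cM^3$ samples are needed, or $cM^2$ if $\pi$ is known. ∎

### 4.7 Estimating branch lengths

*Proof of Theorem 6.* Let $m$ be the root length, and put $\beta_w=e^{(\lambda-\mu)t_w}$ and $E_u=\mathbb EL_u$. Let $w$ be the most recent common ancestor of the leaves $u$ and $v$, allowing $u=v=w$. Conditioning on the length at $w$, as in [15, Theorem 5], gives
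$$E_u=m\beta_u,\qquad\frac{\operatorname{Cov}(L_u,L_v)}{E_uE_v}=\frac{\Gamma(\beta_w^{-1}-1)}m.\tag{16}$$

*Lower bounds.* Choose a branch point $w_0$ other than the root, and a leaf $u_0$ below it. Start from the centre of $\mathcal U$, and lengthen by $\delta$ the edge leading to some other leaf. From this parameter, define a curve by
$$\beta_u(\xi)=\beta_u/\xi\quad\text{for every leaf }u,$$
$$\Gamma(\xi)\big(\beta_w(\xi)^{-1}-1\big)=\xi\,\Gamma(\beta_w^{-1}-1)\quad\text{for }w=u_0\text{ and for all internal }w.$$
The equation for $u_0$ defines $\Gamma(\xi)$, and the others define the internal depths. Differences between leaf depths are unchanged. If $\delta_0$ and $\xi_0$ are small, the curve has bounded speed and stays in $\mathcal U_\delta$ for $1-\xi_0\le\xi\le1$. For $\delta=0$ it consists of ultrametric trees.

Pair the root length $m$ with $\xi=m/M$. By (16), all the means and all the covariances between distinct leaves are independent of $m$. For the variances,
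$$\frac{\operatorname{Var}L_u}{E_u^2}=\frac{\Gamma(\beta_{u_0}^{-1}-1)+\Gamma(\xi)(\beta_u^{-1}-\beta_{u_0}^{-1})}M.$$
So each variance changes by $O(\delta)$ when $m$ increases by one.

The vector of leaf lengths is a sum of $m$ independent copies of the vector produced by one root site. That vector equals $0$, or any given unit vector, with positive probability. Its generating function is a finite combination, by products and compositions, of functions of the form (2). It thus satisfies the hypotheses of Lemma 2.

By that lemma and the triangle inequality, the laws for $M$ and $M-k$ are at Hellinger distance at most
$$Ck\big(\delta/M+M^{-3/2}\big).$$
Taking $k=1$ in this bound and applying (3) proves the lower bound for the root length.

Along the curve, the number $\alpha=(\beta_{w_0}^{-1}-1)/(\beta_{u_0}^{-1}-1)\in(0,1)$ is constant. With $\tau=\ln(\xi/\beta_{u_0})\ne0$,
$$\frac{t_{w_0}(\xi)}{t_{u_0}(\xi)}=\frac{\ln(1-\alpha+\alpha e^\tau)}\tau.$$
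The numerator is strictly convex in $\tau$ and vanishes at zero, so the ratio has a positive derivative. Taking $k=\lceil C\varepsilon M\rceil$ separates the two ratios by more than $2\varepsilon$. Now (3) gives the other lower bound.

*Upper bounds.* If $\delta^{-2}\ge M$, use (4) at any leaf $u$. This estimates $\beta_u$ with error $O(\sqrt{M/N})$, with high probability once $N\ge CM$.

If $\delta^{-2}<M$, let $u$ and $v$ be the leaves with the largest and smallest sample mean. When $N\ge C\delta^{-2}$, we have $|t_u-t_v|\ge\delta/2$ with high probability. Since $D_u=\operatorname{Var}L_u/E_u=\Gamma(1-\beta_u)$,
$$\beta_u=\frac{D_u-D_v}{(E_v/E_u)D_u-D_v}.$$
The denominator equals $\Gamma(E_v/E_u-1)$ and has modulus at least $c\delta$. The numerator and denominator are estimated with error $O_P(N^{-1/2})$, simultaneously for all pairs of leaves. So $\beta_u$ is estimated with error $O(1/(\delta\sqrt N))$, with high probability.

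Once $\beta_u$ is given, the other parameters follow from
$$\Gamma=\frac{D_u}{1-\beta_u},\qquad\beta_v=\beta_u\frac{E_v}{E_u},\qquad\beta_w^{-1}=1+\frac{\operatorname{Cov}(L_v,L_{v'})}{\Gamma E_v\beta_{v'}},$$
where $v,v'$ are any leaves with most recent common ancestor $w$. These are smooth functions of $\beta_u$ and of moment ratios that are estimated with error $O_P(N^{-1/2})$. All the depths thus have error $O(\min(\sqrt M,\delta^{-1})/\sqrt N)$. The estimate of $m=E_u/\beta_u$ has at most a constant times $M$ times this error. Both upper bounds follow. ∎

## 5 Appendix

### 5.1 Comparing sums with matching moments

*Proof of Lemma 2.* We may assume that $m$ is large. Choose $s_1>0$ such that $|\varphi_\vartheta(s)-1|\le1/2$ for all $\vartheta$ and all complex $|s|\le2s_1$. On this ball, the function
$$\mathcal E(s)=(m+1)\ln\varphi_{\vartheta'}(s)-m\ln\varphi_\vartheta(s)$$
is analytic and bounded by $C$. Its value and gradient vanish at zero, and its Hessian there has norm at most $\delta$. By Cauchy's estimates,
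$$|e^{\mathcal E(s)}-1|\le C(\delta|s|^2+|s|^3)\qquad(|s|\le s_1).$$

For real $|\tau|\le s_1$, the tilted law $g_\vartheta(n)e^{\tau\cdot n}/\varphi_\vartheta(\tau)$ gives mass at least $c$ to $0$ and to each unit vector. Its covariance matrix is therefore uniformly positive definite, and
$$|\varphi_\vartheta(\tau+it)|\le\varphi_\vartheta(\tau)e^{-c|t|^2}\qquad(t\in[-\pi,\pi]^d).$$
For $s=\tau+it$, we deduce
$$|\varphi_{\vartheta'}(s)^{m+1}-\varphi_\vartheta(s)^m|\le C\varphi_\vartheta(\tau)^me^{-cm|t|^2}(\delta|s|^2+|s|^3).\tag{17}$$
For $|s|\le s_1$, this follows from the bound on $e^{\mathcal E}-1$. For $|s|>s_1$, bound the two terms separately and use $|\mathcal E(\tau)|\le C$.

Let $\bar n$ be the common mean, and write $y=(n-\bar n)/\sqrt m$. Call $n$ *typical* if $|y|\le m^{1/4}$. By Chernoff's bound, atypical points have mass at most $Ce^{-c\sqrt m}$ under both laws.

For typical $n$, positive definiteness gives a real $\tau$ with $m\nabla\ln\varphi_\vartheta(\tau)=n$ and $|\tau|\le C|y|/\sqrt m$. The corresponding tilt of $P$ has mean $n$, and the local central limit theorem gives
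$$P(n)\ge c\,m^{-d/2}e^{-\tau\cdot n}\varphi_\vartheta(\tau)^m.$$
This bound is uniform. Indeed, after the substitution $t=u/\sqrt m$, the inversion integral is dominated by $e^{-c|u|^2}$. It converges to a positive Gaussian integral along every sequence for which $\vartheta$ converges.

Put $\varrho(n)=P'(n)/P(n)-1$. Fourier inversion of (17), with the same $\tau$, gives
$$|\varrho(n)|\le C(\delta/m+m^{-3/2})(1+|y|^3)\qquad\text{for typical }n.\tag{18}$$
The moments of $y$ under $P$ are bounded. Also
$$H(P,P')^2\le\sum_{n\text{ typical}}P(n)\varrho(n)^2+Ce^{-c\sqrt m}.$$
This proves (a).

For (b), we have $\mathcal E(it)=(\Delta_3+o(1))(it)^3/6+O(t^4)$. Invert with $\tau=0$, using (17) for domination. Uniformly for bounded $y$,
$$\sqrt m\,P(n)=\phi_\sigma(y)+o(1),\qquad m^2\big(P'(n)-P(n)\big)=-\frac{\Delta_3}6\phi_\sigma'''(y)+o(1),$$
where $\phi_\sigma$ is the $N(0,\sigma^2)$ density. Thus
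$$m^{3/2}\varrho(n)=\frac{\Delta_3}{6\sigma^3}\Big[\Big(\frac y\sigma\Big)^3-3\,\frac y\sigma\Big]+o(1).$$
With (18), this gives
$$N\,\mathbb E_P[\varrho^2;\text{ typical}]\to I:=\frac{\Lambda\Delta_3^2}{6\sigma^6}.$$

With probability tending to one, all $N$ observations are typical. On the typical set $|\varrho|\le Cm^{-3/4}$, and $\mathbb E_P[\varrho;\text{ typical}]=O(e^{-c\sqrt m})$. By Lindeberg's theorem and the expansion of $\ln(1+\varrho)$, the log-likelihood ratio converges under $P^{\otimes N}$ to $N(-I/2,I)$.

The total variation distance is the expectation of $(1-\text{likelihood ratio})_+$, which is a bounded continuous function of the log-likelihood ratio. It therefore tends to
$$\mathbb P(|Z|\le\sqrt I/2)=\Psi(\Lambda\Delta_3^2/\sigma^6).\qquad∎$$

### 5.2 Probability of a prefix

*Proof of Lemma 3.* Work on a slightly larger box in $\Theta$, and choose $\eta_+<1$ greater than the maximum of $\eta$ on it. The empty word is trivial, so let $\omega$ be nonempty.

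Split the event that $Y$ begins with $\omega$ according to the block $i$ that contains position $|\omega|$. The $i$th term depends only on $x_1,\dots,x_i$, and it is zero if $i>|x|$. Specifying the block of each of the first $|\omega|$ positions writes this term as a sum of at most $i^{|\omega|}$ products. Each product contains between $i-|\omega|$ and $i$ factors $\eta$, together with at most $3|\omega|$ further factors from a fixed finite list of smooth functions of $\theta$.

The term and its gradient are therefore bounded by $C_\omega\eta_+^i$. Summing over all $i$ proves the first assertion, and summing over $i>k$ proves the second. ∎
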